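# The Price of Hedging Memory Horizons in Online Least-Squares Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who runs exponentially weighted least squares (EWLS) at several forgetting factors hopes to do as well as the factor that turns out best. We determine what this costs when the best factor is chosen in hindsight from an interval $[\gamma_-,\gamma_+]$. For $T$ rounds of bounded data and $M$ base forecasts, put $\Lambda=MT\log(1/\gamma_-)$. The minimax regret lies between $\sqrt\Lambda$ and $\sqrt{2\Lambda}$, up to an additive $O(\log T)$, although there is only one parameter to tune and the loss is squared error. A polynomial-time aggregation of leverage-gated experts achieves the upper bound. Small grids cannot: every convex aggregation of the raw forecasts and $K$ fixed EWLS experts has worst-case regret $\Omega(\Lambda/\log K)$, so the optimal rate needs $\exp(\Omega(\sqrt T))$ grid points. Logarithmic regret returns if the iterates are bounded throughout the interval, or if the experts are shrunk according to their leverage.

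## 1 Introduction

Adaptive forecasting systems must decide how quickly to discard the past. For recursive least squares the decision is a single number, the forgetting factor $\gamma$, and its best value is known only after deployment. A common response is to run a bank of filters and let realised loss arbitrate. MELO (Wang, Goude and Yao, 2026) does this with EWLS corrections of a pool of base forecasts, on a geometric grid of memory lengths $h=1/(1-\gamma)$.

The theory behind such grids concerns an *upper bound* on each filter's loss. That bound varies slowly with $h$, so some grid point nearly minimises it. The *realised* loss need not vary slowly. Wang et al. take a step towards this issue in their local-band analysis. They show that EWLS predictions are Lipschitz in $\log h$, with an unspecified constant that depends on the data. This raises a basic question: how closely can a causal forecaster match the realised loss of the best forgetting factor, and does a grid suffice?

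One would expect regret $O(\log T)$, as for any one-parameter family with a polynomially bounded Lipschitz constant. We show that the correct order is $\sqrt{MT/h_{\min}}$, where $h_{\min}$ is the shortest admissible memory. After a direction has gone unobserved, the forecast can depend exponentially steeply on $\gamma$. Each such round uses up part of a fixed leverage budget, and this budget determines the rate.

**Contributions.**

- We identify the minimax regret against the best forgetting factor, with the leading constant determined within a factor $\sqrt2$. The upper bound needs no stability or excitation assumption.
- We prove a lower bound for every fixed grid and every convex aggregation rule, including MELO. Its order is tight for $T^5\le K\le e^{\sqrt\Lambda}$.
- We quantify the value of a bounded-iterate assumption. We also show that the closely related discounted Vovk–Azoury–Warmuth family can always be hedged at logarithmic cost.

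## 2 Related Work

**Discounted regression and dynamic regret.** Yuan and Lamperski (2020) and Jacobsen and Cutkosky (2024) bound the regret of discounted second-order methods against moving linear comparators. Ensembles of discount factors are used to tune such bounds by Jacobsen and Cutkosky (2024), Xie et al. (2026), Rokhlin and Karapetyants (2026), and Wang et al. (2026), which is the closest work to ours. Those guarantees remain valid, but they do not compare the aggregate with the realised loss of an off-grid filter. We know of no earlier sublinear upper bound for that benchmark on arbitrary bounded data, and of no polynomial lower bound. Our leverage budget is a small refinement of the log-determinant argument in this literature.

**Competing with strategies and tuning parameters.** Han, Rakhlin and Sridharan (2013) study regret against families of algorithms, including ridge regression indexed by its penalty and shift. They observe that discretising a family of strategies can fail. Gupta and Roughgarden (2017) and Cohen-Addad and Kanade (2017) show that tuning one parameter can cost linear regret when losses are discontinuous. The underlying device is the nested-interval adversary for thresholds (Littlestone, 1988). We adapt it to an analytic family, where steepness must be paid for with time. Our repeated recentring and rescaling of a linear function is in the spirit of Schalkwijk and Kailath (1966).

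**Adaptive filtering.** The growth of the inverse Gram matrix under weak excitation is classical and is known as covariance windup; see Lai and Bernstein (2023). Banks of forgetting factors are used in practice by Osogami (2021) and Fentazi, Ameur and Ksentini (2026). We determine how much windup can cost such a bank.

## 3 Methodology

In round $t$ the learner sees base forecasts $z_t\in[-1,1]^M$, predicts $\hat y_t$, and then observes $y_t\in[-1,1]$. Its loss is $L_T(\hat y)=\sum_{t\le T}(\hat y_t-y_t)^2$.

Put $x_t=(z_t^\top,1)^\top\in\mathbb R^d$ with $d=M+1$. Starting from $A_0=\delta\,\mathrm{Id}$ and $b_0=0$, the EWLS expert with factor $\gamma$ computes
$$
A_t=\gamma A_{t-1}+x_tx_t^\top,\qquad b_t=\gamma b_{t-1}+y_tx_t,\qquad w_t(\gamma)=A_{t-1}^{-1}b_{t-1}.
$$
This is the recursion analysed by Wang et al. (2026). The expert's forecast and *leverage* are
$$
f_t(\gamma)=x_t^\top w_t(\gamma),\qquad q_t(\gamma)=x_t^\top(\gamma A_{t-1})^{-1}x_t .
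$$
Both are available before $y_t$. We compete with every $\gamma$ in $\mathcal I=[\gamma_-,\gamma_+]$, where $1/2\le\gamma_-<\gamma_+\le1$.

**Step 1. Leverage-gated experts.** The *midpoint grid* of size $K$ consists of the midpoints of $K$ equal subintervals of $\mathcal I$. For $r=0,\dots,T$, let $\Gamma_r$ be the midpoint grid of size $T^32^r$. For $\gamma\in\Gamma_r$, expert $(r,\gamma)$ predicts $0$ if $q_t(\gamma)>4^r$. Otherwise it predicts $f_t(\gamma)$, clipped to $[-1,1]$ and rounded down to a multiple of $1/T$. Thus an expert abstains when its grid is too coarse for the current leverage.

**Step 2. Aggregation.** Give expert $i=(r,\gamma)$ the prior weight $\pi_i=1/((T+1)|\Gamma_r|)$, and call its forecast $\xi_{t,i}$. We use the Aggregating Algorithm:
$$
\hat y_t=\frac12\log\frac{\sum_i\pi_{t,i}\,e^{-(\xi_{t,i}-1)^2/2}}{\sum_i\pi_{t,i}\,e^{-(\xi_{t,i}+1)^2/2}},\qquad 
\pi_{t,i}=\pi_i\,e^{-\frac12\sum_{s<t}(\xi_{s,i}-y_s)^2}.
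$$
This prediction lies in the convex hull of the expert forecasts. For any finite pool and any prior, with forecasts and outcomes in $[-1,1]$, it satisfies (Vovk, 2001)
$$
L_T(\hat y)\le\sum_{t\le T}(\xi_{t,i}-y_t)^2+2\log(1/\pi_i)\quad\text{for every }i. \tag{1}
$$

**Implementation and complexity.** The pool is exponentially large, but experts with identical histories can share a weight, as in Maass and Warmuth (1998). Both $f_t$ and $q_t$ are ratios of polynomials in $\gamma$ of degree at most $dT$, with positive denominators. For fixed $r$ and $t$, the gated forecast is therefore determined by the signs of $O(T)$ such polynomials. So each round introduces $O(dT^2)$ breakpoints in $\Gamma_r$.

In total the pool splits into $O(dT^4)$ runs of consecutive experts with identical histories. Step 2 needs only each run's size, loss and current forecast. For rational inputs, Sturm sequences and bisection on the $O(T)$-bit grid index locate the runs in polynomial time.

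## 4 Theoretical guarantee

We state the results here in asymptotic form. Explicit versions and proofs are in Appendix A.

**Setup.** Write $L_T(\gamma)=\sum_t(f_t(\gamma)-y_t)^2$ and
$$
\mathrm{Reg}_T=L_T(\hat y)-\min_{\gamma\in\mathcal I}L_T(\gamma),\qquad \lambda=\log(1/\gamma_-),\qquad\Lambda=MT\lambda .
$$
With $h_{\min}=1/(1-\gamma_-)$, we have $MT/h_{\min}\le\Lambda\le2MT/h_{\min}$. Let $\bar L_T(\gamma)\le L_T(\gamma)$ be the loss after clipping $f_t(\gamma)$ to $[-1,1]$. We prove upper bounds against $\bar L_T$ and lower bounds against $L_T$, so the theorems hold under either convention.

**Assumptions.** Unless stated otherwise, we assume only that the data are bounded. Throughout, $M\ge1$, $\delta>0$ and $T\ge2$. The constants $C$, and those hidden in $O(\cdot)$, depend only on $(M,\delta,\mathcal I)$.

**Hedging the whole interval.**

**Theorem 1** (Minimax regret; see Theorems A.3 and A.5). *Over causal forecasters and bounded sequences,*
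$$
\sqrt\Lambda-O(\log T)\;\le\;\inf_{\hat y}\ \sup_{(z_t,y_t)_{t\le T}}\mathrm{Reg}_T\;\le\;\sqrt{2\Lambda}+O(\log T).
$$
*The forecaster of Section 3 achieves the upper bound. The lower bound also holds for the expected regret of randomised forecasters.*

**Fixed grids.** A *grid aggregator* for $\Gamma\subset[1/2,1]$ is any forecaster whose prediction always lies in the convex hull of $0$, the raw forecasts $z_{t,j}$, and $\{f_t(\gamma):\gamma\in\Gamma\}$. MELO with these experts is an example, with or without clipping.

**Theorem 2** (Cost of a grid; see Theorem A.6). *For every grid of $K$ points there is a bounded sequence on which every grid aggregator has*
$$
\mathrm{Reg}_T\ge\frac{\Lambda}{96\log(CK)}-M .
$$
*For $T^5\le K\le e^{\sqrt\Lambda}$, some grid aggregator with $K$ points has regret $O(\Lambda/\log K)$ on every sequence.*

A grid of constant size therefore has linear worst-case regret. A grid of polynomial size improves this by at most a logarithmic factor.

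**Stable iterates.** Call a sequence *$R$-stable* if $\|w_t(\gamma)\|_2\le R$ for all $t\le T$ and all $\gamma\in\mathcal I$. This is the stability condition of Wang et al., imposed on the whole interval.

**Theorem 3** (Value of stability; see Theorem A.7). *For $R\ge1$, the minimax regret over $R$-stable sequences lies between*
$$
\min\{\log R,\sqrt\Lambda\}-O(\log T)\quad\text{and}\quad\min\{2\log R,\sqrt{2\Lambda}\}+O(\log T).
$$

**Shrunken experts.** The discounted Vovk–Azoury–Warmuth forecaster of Jacobsen and Cutkosky (2024), with zero hints, predicts $f_t/(1+q_t)$. Against the best member of that family, regret $6\log T+2$ is achievable on every bounded sequence (Corollary A.8). The two families thus have very different tuning costs.

## 5 Stress-testing the memory grid

This section gives the intuition behind the lower bounds. Both constructions repeat three moves.

1. *Wait.* One base forecast stays at zero until its history is forgotten.
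2. *Encode.* That forecast takes a tiny value $a$ for two or three rounds. With two labels $y'$ and $-my'$, the fitted coefficient is close to $(y'/a)(\gamma-m)/(1+\gamma)$. If $a\ll y'\ll1$, these rounds cost almost nothing and leave a steep function of $\gamma$.
3. *Test.* The forecast jumps to $1$, so EWLS predicts that function.

For Theorem 2, three labels encode a parabola that is correct only in a gap of the grid. For Theorem 1, the tests have random labels and zoom in on a factor that fits them in hindsight. The slopes become exponential in the number $n$ of tests, so a typical wait lasts about $n/\lambda$ rounds. The $M$ coordinates wait in parallel. Hence $n^2/(M\lambda)\asymp T$, or $n\asymp\sqrt\Lambda$.

## 6 Conclusion

Matching the best EWLS memory horizon costs order $\sqrt{MT/h_{\min}}$. Leverage-gated aggregation attains this order, while convex aggregation over a fixed grid needs $\exp(\Omega(\sqrt T))$ points.

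These are worst-case statements, and we report no experiments. They concern the idealised recursion, without the covariance inflation in MELO's implementation. Square-root regret also requires inputs of high precision (Remark A.1), although the failure of a fixed grid does not. The exact leading constant, between $1$ and $\sqrt2$, remains open.

## A Proofs of the regret bounds

The upper bounds combine a sensitivity estimate with a leverage budget. The lower bounds share one lemma, which controls the intercept when a single base forecast is active at a time. We repeatedly use that squared loss is $4$-Lipschitz on $[-1,1]$.

### A.1 Sensitivity to the forgetting factor

In round $t$, observation $s<t$ has *weight* $p_s=\gamma^{t-1-s}$, and the ridge term has weight $\varrho=\delta\gamma^{t-1}$. The vector $w_t(\gamma)$ minimises $\sum_{s<t}p_s(y_s-x_s^\top w)^2+\varrho\|w\|_2^2$. Primes on functions denote derivatives in $\gamma$.

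**Lemma A.1** (Leverage controls sensitivity). *On $[1/2,1]$,*
$$
|f_t|\le\sqrt{Tq_t},\qquad |f_t'|\le2T^{3/2}\sqrt{q_t},\qquad|q_t'|\le2Tq_t .
$$
*Consequently, if $|\tilde\gamma-\gamma|\le1/T$, then*
$$
q_t(\tilde\gamma)\le e^2q_t(\gamma),\qquad|f_t(\tilde\gamma)-f_t(\gamma)|\le6T^{3/2}\sqrt{q_t(\gamma)}\;|\tilde\gamma-\gamma| . \tag{2}
$$

*Proof.* Treat the ridge term as $d$ extra observations $(e_i,0)$ of weight $\varrho$, so that $A:=A_{t-1}=\sum_sp_sx_sx_s^\top$. Every weight satisfies $0\le p_s'\le2Tp_s$. For any numbers $\eta_s$, Cauchy–Schwarz gives
$$
\Big|x_t^\top A^{-1}\sum_sp_s\eta_sx_s\Big|^2\le(x_t^\top A^{-1}x_t)\sum_sp_s\eta_s^2\le q_t\sum_sp_s\eta_s^2 .
$$
Taking $\eta_s=y_s$ proves the first bound.

Let $r_s=y_s-x_s^\top w_t$. By optimality, $\sum p_sr_s^2\le\sum p_sy_s^2\le T$. Differentiating the normal equation $\sum p_sr_sx_s=0$ gives $Aw_t'=\sum p_s'r_sx_s$. Taking $\eta_s=r_sp_s'/p_s$ proves the second bound.

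The third follows from $0\preceq(\gamma A)'\preceq2T\gamma A$. Integrating the last two bounds gives (2), since $2e<6$. ∎

### A.2 A leverage budget

Put $c_\delta=1+2/\min\{\delta,1\}$ and $\Lambda_+=\Lambda+M\log(1+T/\delta)$. The usual log-determinant bound has a factor $d$. Subtracting the share consumed by the intercept leaves $M$.

**Lemma A.2** (Leverage budget). *For every $\gamma\in\mathcal I$,*
$$
\sum_{t\le T}\big[\log(q_t(\gamma)/c_\delta)\big]_+\le\Lambda_+ .
$$

*Proof.* The last diagonal entry $\nu_t$ of $A_t$ satisfies $\nu_t=\gamma\nu_{t-1}+1$ and $\min\{\delta,1\}\le\nu_t\le\delta+T$. Put
$$
\kappa_t=\frac{\nu_t}{\gamma\nu_{t-1}}=1+\frac1{\gamma\nu_{t-1}}\le c_\delta .
$$
Cauchy–Schwarz gives $1=(e_d^\top x_t)^2\le q_t\gamma\nu_{t-1}$, so also $\kappa_t\le1+q_t$. By the matrix determinant lemma, $1+q_t=\det A_t/(\gamma^d\det A_{t-1})$. Therefore
$$
\sum_t\Big[\log\frac{q_t}{c_\delta}\Big]_+\le\sum_t\log\frac{1+q_t}{\kappa_t}
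=\log\frac{\det A_T}{\delta^d}-\log\frac{\nu_T}{\delta}+MT\log\frac1\gamma .
$$
Every diagonal entry of $A_T$ is at most $\nu_T$. Hadamard's inequality gives $\det A_T\le\nu_T^d$, and the claim follows. ∎

### A.3 Oracle inequality for the gated pool

Let $N_\gamma(\ell)=\#\{t\le T:q_t(\gamma)>e^\ell\}$.

**Theorem A.3** (Oracle inequality over the interval). *For every $\gamma\in\mathcal I$, the forecaster of Section 3 satisfies*
$$
\begin{aligned}
L_T(\hat y)-\bar L_T(\gamma)&\le\inf_{\ell\ge0}\{\ell+N_\gamma(\ell)\}+8\log T+17\\
&\le\sqrt{2\Lambda_+}+\log c_\delta+8\log T+17 .
\end{aligned}
$$

*Proof.* Fix $r\le T$, and let $\tilde\gamma$ be the point of $\Gamma_r$ nearest to $\gamma$. Their distance is at most $1/(4T^32^r)$.

If $q_t(\tilde\gamma)\le4^r$, then (2) gives $|f_t(\tilde\gamma)-f_t(\gamma)|\le2/T$. Rounding adds at most $1/T$. Such rounds therefore contribute at most $12$ in total to the excess loss of expert $(r,\tilde\gamma)$.

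In every other round that expert loses at most $1$, and $q_t(\gamma)>4^re^{-2}$. By (1),
$$
L_T(\hat y)-\bar L_T(\gamma)\le r\log4+N_\gamma(r\log4-2)+8\log T+2\log2+12 .
$$
Given $\ell$, take $r=\lceil(\ell+2)/\log4\rceil$. If this exceeds $T$, take $r=0$ instead and use $N_\gamma\le T<\ell+2$. This proves the first inequality.

Now let $v=\inf_{s\ge0}\{s+N_\gamma(s+\log c_\delta)\}$. By Lemma A.2,
$$
\Lambda_+\ge\int_0^\infty N_\gamma(s+\log c_\delta)\,ds\ge\int_0^v(v-s)\,ds=\frac{v^2}2 ,
$$
which proves the second. ∎

### A.4 Sequences with one active coordinate

A round is *idle* if $z_s=0$ and $y_s=0$. Fix $\gamma\in[1/2,1]$ and a round $t$. Suppose that each earlier round is idle or satisfies
$$
z_s=\zeta_se_{j(s)},\qquad 0<a\le\zeta_s\le1,\qquad|y_s|\le U\zeta_s .
$$
Let $H>0$ be the total weight of the idle rounds and $P$ that of the other rounds. Let $E$ be the sum of $p_s\zeta_s$ over non-idle rounds with $\zeta_s<1$. Summing over the rounds that use coordinate $j$, put
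$$
S_j=\sum p_s\zeta_s,\qquad D_j=\varrho+\sum p_s\zeta_s^2,\qquad v_j=\frac1{D_j}\sum p_s\zeta_sy_s .
$$
Thus $v_j$ is a weighted mean of the ratios $y_s/\zeta_s$, with weights $p_s\zeta_s^2$, and of $0$, with weight $\varrho$. In particular $|v_j|\le U$. Also $0\le S_j/D_j\le1/a$.

**Lemma A.4** (Control of the intercept). *Let $\alpha$ be the intercept of $w_t(\gamma)$. Its $j$-th slope is $v_j-\alpha S_j/D_j$, so the forecast at $z_t=\zeta e_j$ is*
$$
f_t(\gamma)=\zeta v_j+\alpha\,(1-\zeta S_j/D_j). \tag{3}
$$
*Moreover,*
$$
|\alpha|\le\frac{U(2E+M\varrho)}H,\qquad\alpha^2\le\frac PH . \tag{4}
$$

*Proof.* The slope formula is the $j$-th normal equation. Substituting it into the normal equation for the intercept gives
$$
\Big(H+P+\varrho-\sum_j\frac{S_j^2}{D_j}\Big)\alpha=\sum_sp_s\big(y_s-\zeta_sv_{j(s)}\big),
$$
where the last sum is over non-idle rounds. By Cauchy–Schwarz $\sum_jS_j^2/D_j\le P$, so the bracket is at least $H$.

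Since $\sum_{j(s)=j}p_s\zeta_s(y_s-\zeta_sv_j)=\varrho v_j$, the right side equals
$$
\sum_sp_s(1-\zeta_s)\big(y_s-\zeta_sv_{j(s)}\big)+\varrho\sum_jv_j .
$$
Its absolute value is at most $2UE+UM\varrho$. Finally, the least-squares objective is at least $H\alpha^2$ at $w_t$ and at most $P$ at $0$. ∎

**Averaging labels.** Suppose consecutive past rounds share an input. Replacing their labels by their $p_s$-weighted mean changes neither $A_{t-1}$ nor $b_{t-1}$. We may therefore apply the lemma after this replacement, with $U$ bounding only the averaged labels.

### A.5 The minimax lower bound

**Theorem A.5** (Lower bound). *There is $C$ such that the following holds for all sufficiently large $T$ and all integers $1\le n\le2\sqrt\Lambda-C\log T$. There is a random bounded sequence, independent of the learner, on which*
$$
\mathbb E\,\mathrm{Reg}_T\ge n/2-C
$$
*for every causal forecaster. Every realisation is $CT^3e^{n/2}$-stable.*

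Taking the largest admissible $n$ gives the lower bound in Theorem 1.

*Proof.* Take $T$ large enough that $n\le T$ and $\gamma_-+2/T<\gamma_+$.

**The comparator.** Define
$$
V_1=T^{-3},\qquad V_{k+1}=(1-k/n)V_k,\qquad c_k=\sqrt{V_k\,k/n}\qquad(1\le k\le n).
$$
Then $V_k=\sum_{i=k}^nc_i^2$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and put
$$
m_1=\gamma_-+\frac1T,\qquad m_{k+1}=m_k+c_k\sigma_k,\qquad\gamma_*=m_{n+1},\qquad u_k=\frac{c_k}{V_k}(\gamma_*-m_k).
$$
Cauchy–Schwarz gives $|m_k-m_1|\le\sqrt{nV_1}\le1/T$ and $|u_k|\le\sqrt n$. In particular $\gamma_*\in\mathcal I$. Since $\mathbb E\,\sigma_ku_k=\mathbb E\,u_k^2=c_k^2/V_k=k/n$,
$$
\sum_{k=1}^n\mathbb E(\sigma_k-u_k)^2=\frac{n-1}2 . \tag{5}
$$

**The sequence.** Put $a_k=\sqrt{V_k}/T$. Then $a_{k+1}\le a_k\le\sqrt T\,a_{k+1}$ for $k<n$. Let
$$
\bar\lambda=-\log\Big(\gamma_-+\frac2T\Big),\qquad G=\Big\lceil\frac{3\log T}{\bar\lambda}\Big\rceil,\qquad W_k=\Big\lceil\frac{\log a_k^{-2}}{M\bar\lambda}\Big\rceil+MG .
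$$
Note that $\gamma_*\le e^{-\bar\lambda}$ and $\gamma_*^G\le T^{-3}$.

Begin with $MW_1$ idle rounds. Stage $k=1,\dots,n$ uses the coordinate $j\equiv k\pmod M$ and consists of:

1. $W_k$ idle rounds;
2. two *coding* rounds with $z=a_ke_j$ and labels $\beta_k$ and $-m_k\beta_k$, where $\beta_k=(1+m_1)a_kc_k/V_k\le2/T$;
3. $G$ idle rounds;
4. one *test* round with $z=e_j$ and label $\sigma_k$.

To count rounds, note that
$$
\sum_{k=1}^n\log\frac{V_1}{V_k}=\sum_{i=1}^{n-1}i\log\frac ni\le\frac{n^2}4+n .
$$
The inequality holds because $x\log(n/x)$ is unimodal on $[0,n]$, with integral $n^2/4$ and maximum $n/e$. Also $\bar\lambda=\lambda-O(1/T)$ and $n^2=O(T)$. The total length is therefore at most $n(n+O(\log T))/(4M\lambda)$, which is at most $T$ for large $C$. Fill the remaining rounds with idle ones.

Nothing before the $k$-th test label depends on $\sigma_k$. Hence every causal forecaster has $\mathbb E\,L_T(\hat y)\ge n$. It remains to bound $L_T(\gamma_*)$, so all weights below use $\gamma_*$.

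**Forgetting between stages.** Set $a_i=a_1$ and $W_i=W_1$ for $i\le0$, and let $\tau_k=\sum_{i=k-M+1}^kW_i$. The $k$-th coding block is immediately preceded by at least $\tau_k$ rounds in which its coordinate is unused. Moreover,
$$
\gamma_*^{\tau_k}\le T^{-3M^2}\prod_{i=k-M+1}^ka_i^{2/M}\le T^{M-1-3M^2}a_k^2\le\frac{a_k^2}{T^2}. \tag{6}
$$
In particular, $\varrho\le\delta a_k^2/T^2$ from that block onwards.

**Non-test rounds.** Before the first coding block the loss is zero. Otherwise, let $k$ be the last stage whose coding block starts no later than the current round. Apply Lemma A.4 with $a=a_k$ and $U=2/(Ta_k)\ge1$.

At most two consecutive rounds are non-idle, so $H\ge1/4$. Coding block $i\le k$ has weight at most $2T^{-3(k-i)}$, and $a_i\le T^{(k-i)/2}a_k$. Hence $E\le3a_k$. Also $M\varrho\le a_k$ for large $T$.

By (4), $|\alpha|\le56/T$. Since $\zeta\in\{0,a_k\}$, equation (3) gives $|f_t(\gamma_*)|\le58/T$. The label is at most $2/T$ in absolute value. All non-test rounds together therefore contribute $O(1/T)$.

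**Test rounds.** The averaged label of coding block $i$ is
$$
\beta_i\frac{\gamma_*-m_i}{1+\gamma_*}=a_i\tilde u_i,\qquad\tilde u_i=\frac{1+m_1}{1+\gamma_*}\,u_i=u_i+O(\sqrt n/T).
$$
At test $k$, apply Lemma A.4 to the averaged labels, with $a=a_k$ and $U=2\sqrt n$.

The current coding block contributes at least $\gamma_*^Ga_k^2$ to $D_j$. Older rounds and the ridge term contribute at most $\gamma_*^{G+\tau_k}(T+\delta)$. By (6), $v_j=\tilde u_k+O(U/T)$.

Each block $i\le k$ now has weight at most $2T^{-3(k-i+1)}$, so $E\le4a_kT^{-3}$. Since $H\ge1$, (4) gives $|\alpha|/a_k=O(U/T^2)$. Using $|1-S_j/D_j|\le1/a_k$ in (3), we obtain
$$
f_t(\gamma_*)=u_k+O(\sqrt n/T).
$$
Thus $L_T(\gamma_*)=\sum_k(\sigma_k-u_k)^2+O(n^2/T)$, and the last term is $O(1)$. With (5), this proves the regret bound.

**Stability.** For any $\gamma\in\mathcal I$ and $t\ge2$, apply Lemma A.4 with $a=a_n$ and $U=1/a_n$. Since $H\ge1/4$, we have $|\alpha|\le2\sqrt T$. Every slope is then at most $3\sqrt T/a_n$ in absolute value. Finally, $V_n/V_1=n!/n^n\ge e^{-n}$, so $1/a_n\le T^{5/2}e^{n/2}$. ∎

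### A.6 Fixed grids

**Theorem A.6** (Regret of grid aggregation).

*(i) There is $C\ge2$ with the following property. For every $T$ and every $\Gamma\subset[1/2,1]$ of size $K\ge1$, some bounded sequence forces every grid aggregator to have*
$$
\mathrm{Reg}_T\ge\frac{\Lambda}{96\log(CK)}-M .
$$

*(ii) Let $K\ge T^5$ and $K>c_\delta$. The Aggregating Algorithm with uniform prior over the clipped experts of the size-$K$ midpoint grid satisfies, for all $\gamma\in\mathcal I$,*
$$
L_T(\hat y)-\bar L_T(\gamma)\le2\log K+\frac{4\Lambda_+}{\log(K/c_\delta)}+6 .
$$

*Proof of (ii).* Compare $\gamma$ with the nearest grid point, at distance at most $1/(4K)$. When $q_t(\gamma)\le K$, their forecasts differ by at most $3/(2T)$, by (2). By Lemma A.2 there are at most $\Lambda_+/\log(K/c_\delta)$ other rounds, and each costs at most $4$. Now apply (1).

*Proof of (i).* Let $J=[\gamma_-,\min\{\gamma_+,\sqrt{\gamma_-}\}]$, and split it into $K+1$ equal intervals. One of them has no grid point in its interior. Its midpoint $\gamma_*$ is at distance at least $\Delta=|J|/(2K+2)$ from $\Gamma$. Define
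$$
u(\gamma)=-1+\frac{6(\gamma-\gamma_*)^2}{\Delta^2(1+\gamma+\gamma^2)}=\frac{\phi_2\gamma^2+\phi_1\gamma+\phi_0}{1+\gamma+\gamma^2}.
$$
Then $u(\gamma_*)=-1$, $u\ge1$ on $\Gamma$, and $|\phi_i|\le13/\Delta^2$.

Let $\varepsilon\in(0,1/12)$ be a small constant, chosen below in terms of $(M,\delta,\mathcal I)$. Implied constants in this proof do not depend on $\varepsilon$. Put
$$
a=\frac{\varepsilon\Delta^2}{13},\qquad W=\Big\lceil\frac{6\log(1/a)}{M\lambda}+\frac1\varepsilon\Big\rceil .
$$
Since $\gamma_*\le e^{-\lambda/2}$, we have $\gamma_*^{MW}\le a^3$.

**The sequence.** Begin with $MW$ idle rounds. Stage $k$ uses coordinate $j\equiv k\pmod M$. It has $W$ idle rounds, three coding rounds with $z=ae_j$, another $W$ idle rounds, and a test with $z=e_j$. There are two types of stage:

- a *positive* stage has coding labels $a,a,a$ and test label $+1$;
- a *negative* stage has coding labels $a\phi_2,a\phi_1,a\phi_0$ and test label $-1$.

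All coding labels are at most $\varepsilon$ in absolute value. Their averages under factor $\gamma$ are $a$ and $au(\gamma)$, respectively.

Run $M$ positive stages, then $M$ negative stages. Repeat this cycle as often as it fits, and pad with idle rounds. The number of stages satisfies $n\ge T/(2W+4)-3M$. We show that $\mathrm{Reg}_T\ge n/4$. This is trivial if $n=0$, when the whole sequence is idle.

At a test round, each past coding block or test has been followed by its own $W$ idle rounds, each of at least the same weight. So, for every $\gamma\in[1/2,1]$,
$$
P\le3\varepsilon H,\qquad E\le aP . \tag{7}
$$

**Every grid expert fails the negative tests.** Fix $\gamma\in\Gamma$ and a negative test on coordinate $j$. Apply Lemma A.4 to the averaged labels with $U=u(\gamma)\ge1$, noting that $aU\le\varepsilon$. Let $P_j$ be the weight of the coding rounds on coordinate $j$, and put $\theta=aP_j/D_j$. Past tests contribute between $0$ and $1$ to $S_j/D_j$, so
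$$
|1-S_j/D_j|\le1+\theta .
$$

Past test labels on this coordinate alternate and end with $+1$, so their weighted sum is non-negative. Each positive coding block is followed by a negative one, so the negative blocks carry at least half of $P_j$. Hence $v_j\ge aU\theta/2$. By (4), (7) and $\varrho\le D_j$,
$$
|\alpha|\le\sqrt{3\varepsilon},\qquad|\alpha|\theta\le6\varepsilon aU\theta+\frac{MaUP_j}H\le12\varepsilon v_j+3M\varepsilon^2 .
$$
Equation (3) now gives, for small $\varepsilon$,
$$
f_t(\gamma)\ge(1-12\varepsilon)v_j-\sqrt{3\varepsilon}-3M\varepsilon^2\ge-\tfrac14 .
$$
The raw forecasts are non-negative. Every grid aggregator therefore loses at least $9/16$ on each of the $n/2$ negative tests.

**The comparator is accurate.** Take $\gamma=\gamma_*$, and put $g=1/(1-\sqrt{\gamma_-})\ge\sum_{i\ge0}\gamma_*^i$.

At a test, use the averaged labels and $U=1$. The current coding block has averaged label $ay_t$ and contributes at least $\gamma_*^Wa^2$ to $D_j$. Its coordinate was unused for the preceding $MW$ rounds. So older rounds and the ridge term contribute at most $\gamma_*^Wa^3(g+\delta)$, and $v_j=y_t+O(a)$. Since $H\ge1$ and $\varrho\le\delta a^3$, (4) and (7) give $|\alpha|/a\le6\varepsilon+M\delta a^2$. By (3), each test costs $O(\varepsilon^2)$.

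The first $MW$ rounds cost nothing. At a later non-test round, use the original labels and $U=\varepsilon/a$. Here $H\ge1/8$. Showing the dependence on the round, (4) gives
$$
|\alpha(t)|\le8\varepsilon\big(2P(t)+M\varrho(t)/a\big).
$$
We have $P(t)\le g$, $\sum_tP(t)\le4ng$ and $\sum_{t>MW}(\varrho(t)/a)^2\le\delta^2g$. The sum of $\alpha(t)^2$ over these rounds is therefore $O(n\varepsilon^2)$. By (3), the error is $|\alpha(t)|$ in an idle round and at most $2\varepsilon+|\alpha(t)|$ in a coding round.

Altogether $L_T(\gamma_*)=O(n\varepsilon^2)$, which is at most $n/32$ for small $\varepsilon$. Thus $\mathrm{Reg}_T\ge9n/32-n/32=n/4$.

With $\varepsilon$ now fixed, $1/a$ is at most a constant times $K^2$. Hence $2W+4\le24\log(CK)/(M\lambda)$ for a suitable $C$, which proves (i). ∎

### A.7 Stable iterates and shrunken experts

**Theorem A.7** (Regret under stability). *Let $R\ge1$ and $K=\lceil R\sqrt d\,(dT)^3T\rceil$. On $R$-stable sequences, the Aggregating Algorithm with uniform prior over the clipped experts of the size-$K$ midpoint grid has regret at most $2\log K+14$. Every forecaster has worst-case regret at least $\min\{\log R,\sqrt\Lambda\}-O(\log T)$ on such sequences.*

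Together with Theorem A.3, this proves Theorem 3.

*Proof.* Put $F=R\sqrt d$ and $m=dT$, so that $|f_t|\le F$ on $\mathcal I$. Write $f_t=\Pi/Q$, where $Q=\det A_{t-1}>0$. Both $\Pi$ and $Q$ are polynomials of degree at most $m$, and
$$
0\le Q'/Q=\operatorname{tr}(A_{t-1}^{-1}A_{t-1}')\le2m .
$$
Fix $\gamma\in\mathcal I$, and take a subinterval of $\mathcal I$ that contains $\gamma$ and has length $|\mathcal I|/m\le1/(2m)$. On this subinterval $Q\le eQ(\gamma)$, so $|\Pi|\le eFQ(\gamma)$.

Markov's inequality states that a polynomial $\Pi$ of degree at most $m$ satisfies $\max|\Pi'|\le(2m^2/l)\max|\Pi|$ on any interval of length $l$. Hence
$$
|f_t'(\gamma)|\le\frac{2em^3F}{|\mathcal I|}+2mF\le\frac{7m^3F}{|\mathcal I|}.
$$
The nearest grid point is within $|\mathcal I|/(2K)$ of $\gamma$, so its forecast is always within $7/(2T)$ of $f_t(\gamma)$. The upper bound follows from (1).

For the lower bound, apply Theorem A.5 with $n=\lfloor2\min\{\log R,\sqrt\Lambda\}-C'\log T\rfloor$. For a large constant $C'$, the resulting sequence is $R$-stable. If $n<1$ or $T$ is bounded, the all-idle sequence suffices. ∎

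**Remark A.1** (Finite precision). Suppose every $z_{t,j}$ is a multiple of $1/Z$ for an integer $Z\ge1$. A full-rank weighted least-squares solution is a convex combination of the solutions of its non-singular $d\times d$ subsystems (Ben-Tal and Teboulle, 1990). Counting the ridge rows $e_i$, each such subsystem has determinant at least $Z^{-M}$ in absolute value. By Cramer's rule, the sequence is $\sqrt d\,d!\,Z^M$-stable. Regret $2M\log Z+O(\log T)$ is then achievable.

Square-root regret therefore needs $\Omega(\sqrt T)$ bits of fixed-point precision. By contrast, the base forecasts in Theorem A.6(i) take only the values $0$, $1$ and $a\asymp K^{-2}$.

**Corollary A.8** (Shrunken experts). *Let $\psi_t(\gamma)=f_t(\gamma)/(1+q_t(\gamma))$. The Aggregating Algorithm with uniform prior over the clipped forecasts $\psi_t$ on the midpoint grid of size $T^3$ satisfies*
$$
L_T(\hat y)\le\min_{\gamma\in\mathcal I}\sum_{t\le T}(\psi_t(\gamma)-y_t)^2+6\log T+2 .
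$$

*Proof.* By Lemma A.1,
$$
|\psi_t'|\le\frac{|f_t'|}{1+q_t}+\frac{|f_t|\,|q_t'|}{(1+q_t)^2}\le\frac{4T^{3/2}\sqrt{q_t}}{1+q_t}\le2T^{3/2}.
$$
Moving to the nearest grid point changes the total clipped loss by at most $4T\cdot2T^{3/2}/(4T^3)\le2$. Now apply (1). ∎
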